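# Improving rank estimators of the ROC curve and the AUC by smoothing near ties under log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract** Many estimators of the receiver operating characteristic (ROC) curve and of the area under it (AUC) depend on the data only through ranks. Suppose that the scores in both populations have log-concave densities. We show that every rank estimator of a bounded parameter which takes two different values on non-separated samples is inadmissible under quadratic loss. It is dominated, for the given sample sizes, by an explicit interpolation with a bandwidth proportional to a minimal spacing. Thus an admissible rank estimator takes at most three values, and the Mann–Whitney estimator of the AUC is inadmissible in this model exactly when the total sample size is at least four. The method extends to several groups and several markers. We also construct an estimator which dominates the Mann–Whitney statistic when just one sample, of size at least three, has log-concave distribution and survival functions. For fixed overlapping populations it reduces the mean squared error by at least a multiple of the inverse cube of the total sample size, when the samples are large.

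**Keywords** Receiver operating characteristic (ROC) curve · Mann–Whitney statistic · Admissibility · Rank estimator · Log-concave density · Spacings

## 1 Introduction

Let $X$ and $Y$ be independent scores of a diagnostic test in a healthy and a diseased individual, with continuous distribution functions $F$ and $G$. The accuracy of the test is described by

$$ROC(t)=1-G(F^{-1}(1-t)),\quad t\in[0,1],$$

and by the area under this curve, $A=P(X<Y)$. Given independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, the usual estimator of $A$ is the Mann–Whitney statistic

$$\widehat A=\frac{U}{mn},\qquad U=\#\{(i,j):X_i<Y_j\}. \tag{1}$$

The ROC curve is unchanged by strictly increasing transformations of the scores, and many estimators share this property, so that they depend only on the ranks. Besides (1), examples are the empirical ROC curve, its concave majorant, the Bayesian bootstrap curve (Gu et al. 2008), and the binormal curves fitted by Hsieh and Turnbull (1996), Zou and Hall (2000) and Davidov and Nov (2012).

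Smoothing on the original scale gives up this invariance. Its known benefits are mainly asymptotic. Read (1972) established them for an interpolated empirical distribution function, and Lloyd and Yong (1999) for kernel ROC estimators. Rufibach (2012) proposed an ROC estimator based on log-concave density estimates, and observed finite-sample gains in simulations.

Zieliński (2007) smoothed the empirical distribution function with the smallest spacing of the sample as the bandwidth. Developing this idea, Jokiel-Rokita and Pulit (2013) spread each observation between the midpoints of its adjacent spacings. In all their simulations, which used normal and logistic populations, the area under the resulting curve had a smaller mean squared error (MSE) than $\widehat A$.

This cannot hold for all populations, because $\widehat A$ is admissible when $F$ and $G$ are arbitrary continuous distribution functions (Yu and Govindarajulu 1995). Even for log-concave densities their particular estimator does not dominate $\widehat A$. Its area is always below one, whereas $\widehat A$ makes no error when $A=1$. The question remains whether some smoothing based on spacings is uniformly better over a nonparametric class containing their examples.

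We show that the answer is yes for log-concave densities, and not just for $\widehat A$. One construction improves every rank estimator that distinguishes two non-separated samples, for any bounded parameter under quadratic loss. The reason is that the order of an $X$ and a $Y$ which are much closer than all other observations is almost a fair coin toss. The difficulty is to make this uniform over all densities, including those under which the observed ranks are very unlikely. A minimal-spacing bandwidth achieves this.

Two earlier results are related in spirit. In one-parameter exponential families admissible estimators are generalized Bayes, which forces smoothness (Sacks 1963). Brown (1988) showed that the best invariant estimator of a distribution function is inadmissible under Cramér–von Mises loss. Our proofs use neither result. The inequality behind our first two theorems is the classical Schur-concavity of products of log-concave functions (Marshall et al. 2011).

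In Sect. 2 we construct the improved estimator and prove the main theorem. Section 3 treats several groups and several markers. In Sect. 4 we return to the AUC, weaken the assumptions and bound the gain from below. Section 5 contains concluding remarks.

## 2 Interpolated rank estimators

Put $N=m+n$. Let $\mathcal L$ be the set of pairs $(F,G)$ with log-concave densities $f$ and $g$. A pair is *overlapping* if the two supports have a common interior point.

Let $\theta=\theta(F,G)$ be a bounded parameter with values in a real Hilbert space. The risk of an estimator $\delta$ is

$$R(\delta)=E\|\delta-\theta\|^2 .$$

For $\theta=A$ this is the MSE. For $\theta=ROC\in L^2[0,1]$ it is the mean integrated squared error. An estimator is *inadmissible* in a model if another estimator has a risk that is nowhere larger and somewhere smaller.

The labels of the ordered pooled sample form a *word* with $m$ letters $\mathsf X$ and $n$ letters $\mathsf Y$. A *rank estimator* is a function $\delta(w)$ of this word. The words $\mathsf X^m\mathsf Y^n$ and $\mathsf Y^n\mathsf X^m$ are *separated*, and all the others are *mixed*. Fix $B>0$ not smaller than the diameter of the set of all values of $\delta$ and $\theta$. For the AUC and the ROC curve, with estimates in $[0,1]$, one can take $B=1$.

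An *edge* is a pair $e=(w,w')$ of mixed words such that $w'$ is obtained from $w$ by replacing $\mathsf{XY}$, in positions $k$ and $k+1$, by $\mathsf{YX}$. Let $E_e$ be the event that the observed word is $w$ or $w'$. On $E_e$, let $x$ and $y$ be the $X$-observation and the $Y$-observation in these two positions, and let $H_e$ be the smallest of the other $N-2$ spacings of the pooled sample. Define

$$\tau_e=\frac{y-x}{H_e},\qquad \varepsilon_e=\frac{\|\delta(w)-\delta(w')\|}{32B},\qquad W_e=E_e\cap\{|\tau_e|<\varepsilon_e\}.$$

On $W_e$ the $k$th spacing is the unique smallest one, so the events $W_e$ are disjoint. The *interpolated estimator* is

$$\delta^*=\frac{\delta(w)+\delta(w')}{2}+\frac{\tau_e}{\varepsilon_e}\cdot\frac{\delta(w)-\delta(w')}{2}\quad\text{on }W_e, \tag{2}$$

and $\delta^*=\delta$ outside these events. It is invariant under increasing affine changes of scale. Its values are convex combinations of values of $\delta$, so it inherits monotonicity, concavity or smoothness of the estimated curve.

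**Lemma 1** *Let $I$ be an open interval, and let $H:I\to(0,\infty)$ be $L$-Lipschitz and tend to zero at each finite endpoint of $I$. Let $q\ge0$ be nondecreasing on $I$, let $0<\varepsilon<1/L$, and put*

$$I_\pm=\{t\in I:0<\pm t<\varepsilon H(t)\}.$$

*If $I_+\cup I_-$ is nonempty, then $0\in I$. For every bounded measurable $\kappa\ge0$,*

$$\int_{I_+}\kappa\Big(\frac{|t|}{H(t)}\Big)q(t)\,dt\ \ge\ \Big(\frac{1-L\varepsilon}{1+L\varepsilon}\Big)^2\int_{I_-}\kappa\Big(\frac{|t|}{H(t)}\Big)q(t)\,dt .$$

*Proof* Extend $H$ by zero to an $L$-Lipschitz function on $\mathbb R$. We may assume that $|t|<\varepsilon H(t)$ for some $t$. Then $H(0)\ge H(t)-L|t|>0$, so $0\in I$.

For $|\tau|<\varepsilon$ the map $t\mapsto\tau H(t)$ is a contraction. Its unique fixed point $t(\tau)$ belongs to $I$ and has the sign of $\tau$. Thus $\tau\mapsto t(\tau)$ maps $(0,\varepsilon)$ onto $I_+$ and $(-\varepsilon,0)$ onto $I_-$. Since $|H(t(\tau))-H(0)|\le L\varepsilon H(t(\tau))$, we have

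$$\frac{H(0)}{1+L\varepsilon}\le H(t(\tau))\le\frac{H(0)}{1-L\varepsilon}.$$

For $\tau_1<\tau_2$ and $t_i=t(\tau_i)$,

$$t_2-t_1-\tau_1\big(H(t_2)-H(t_1)\big)=(\tau_2-\tau_1)H(t_2).$$

It follows that

$$\frac{H(0)}{(1+L\varepsilon)^2}\le\frac{t_2-t_1}{\tau_2-\tau_1}\le\frac{H(0)}{(1-L\varepsilon)^2}.$$

Substitute $t=t(\tau)$ in both integrals, and use $q\ge q(0)$ on $I_+$ and $q\le q(0)$ on $I_-$. With $c=q(0)H(0)\int_0^\varepsilon\kappa$, the integral over $I_+$ is at least $c/(1+L\varepsilon)^2$, and the integral over $I_-$ is at most $c/(1-L\varepsilon)^2$. $\square$

The next lemma makes the coin toss precise. Its bound is relative, and depends neither on the densities nor on the sample sizes.

**Lemma 2** *Let $(F,G)\in\mathcal L$, let $e$ be an edge, let $0<\varepsilon<1/2$, and put $W=E_e\cap\{|\tau_e|<\varepsilon\}$. For every bounded measurable $\kappa$,*

$$\big|E[\operatorname{sgn}(\tau_e)\,\kappa(|\tau_e|);W]\big|\le4\varepsilon\,E\big[\,|\kappa(|\tau_e|)|;W\big].$$

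*Proof* It suffices to consider $\kappa\ge0$. Put

$$P_\pm=E[\kappa(|\tau_e|);W,\ \pm\tau_e>0],\qquad \varrho=\Big(\frac{1-2\varepsilon}{1+2\varepsilon}\Big)^2 .$$

Denote by $z_l$, $l\ne k,k+1$, the other pooled order statistics. On $E_e$ the observations have the density $m!\,n!\,f(x)g(y)\prod_l h_l(z_l)$, where $h_l$ is $f$ or $g$ according to the $l$th letter. This density is considered on the open convex set

$$\Omega=\{z_1<\dots<z_{k-1}<\min(x,y),\ \ \max(x,y)<z_{k+2}<\dots<z_N\}.$$

Suppose first that some $Y$-observation $y'=z_l$ lies to the right of the pair. Replace the variables $(y,y')$ by $t=y-x$ and $s=y+y'$, and fix all variables except $t$. The corresponding line meets $\Omega$ in an open interval $I$. Along this line every spacing is $2$-Lipschitz in $t$. Hence $H_e$ is $2$-Lipschitz, and it tends to zero at the finite endpoints of $I$.

The density along the line is proportional to $g(y)g(s-y)$. This function of $y$ is log-concave and symmetric about $s/2$, and $y<s/2$ on $I$. It is therefore nondecreasing in $t$. Applying Lemma 1 and integrating over the fixed variables, we obtain

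$$P_+\ge\varrho P_- . \tag{3}$$

If some $X$-observation lies to the left of the pair, we move it and $x$ in the same manner, keeping their sum fixed. They approach each other as $t$ increases, and (3) follows again. One of these two cases must occur, since otherwise $w'=\mathsf Y^n\mathsf X^m$.

Similarly, since $w\ne\mathsf X^m\mathsf Y^n$, there is a $Y$-observation to the left of the pair or an $X$-observation to its right. The same argument with $t$ replaced by $-t$ gives $P_-\ge\varrho P_+$. Consequently

$$|P_+-P_-|\le\frac{1-\varrho}{1+\varrho}(P_++P_-)=\frac{4\varepsilon}{1+4\varepsilon^2}(P_++P_-).\qquad\square$$

We now come to the main result.

**Theorem 1** *Let $\theta$ be bounded and let $\delta$ be a rank estimator. For every $(F,G)\in\mathcal L$,*

$$R(\delta)-R(\delta^*)\ \ge\ \frac18\sum_{e:\ \varepsilon_e>0}\|\delta(w)-\delta(w')\|^2\,E\Big[1-\frac{|\tau_e|}{\varepsilon_e};W_e\Big]. \tag{4}$$

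*If $\delta$ is not constant on the mixed words, the right side is positive for every overlapping pair. Such an estimator is therefore inadmissible in $\mathcal L$, and in every submodel of $\mathcal L$ containing an overlapping pair. In particular, a rank estimator which is admissible in $\mathcal L$ takes at most three values.*

*Proof* Fix an edge with $\varepsilon_e>0$ and write

$$c=\frac{\delta(w)+\delta(w')}2,\quad \Delta=\frac{\delta(w)-\delta(w')}2,\quad \sigma=\operatorname{sgn}\tau_e,\quad u=\frac{|\tau_e|}{\varepsilon_e}.$$

On $W_e$ we have $\delta=c+\sigma\Delta$ and $\delta^*=c+\sigma u\Delta$. Thus

$$\|\delta-\theta\|^2-\|\delta^*-\theta\|^2=(1-u^2)\|\Delta\|^2+2\sigma(1-u)\langle c-\theta,\Delta\rangle .$$

The inner product is nonrandom, and its absolute value is at most $B\|\Delta\|$. By Lemma 2 and the inequality $1-u^2\ge1-u$, the expectation of the right side over $W_e$ is at least

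$$\big(\|\Delta\|^2-8\varepsilon_eB\|\Delta\|\big)E[1-u;W_e]=\tfrac12\|\Delta\|^2E[1-u;W_e].$$

Summing over the disjoint events $W_e$ gives (4).

The mixed words are those with $1\le U\le mn-1$. Replacing $\mathsf{XY}$ by $\mathsf{YX}$ decreases $U$ by one, and only one word has $U=1$. Hence any two mixed words are joined by a path of edges. If $\delta$ is not constant on them, some edge has $\varepsilon_e>0$.

For an overlapping pair, $f$ and $g$ are both positive on some open interval. The set $W_e$ contains a nonempty open set of samples lying in this interval, so its term in (4) is positive. $\square$

The following proposition shows that the number three is attained, and that unimodality cannot in general replace log-concavity.

**Proposition 1** *Let $\theta=A$.*

*(1) For $0<b<1$, the estimator equal to $1$ on $\mathsf X^m\mathsf Y^n$, to $0$ on $\mathsf Y^n\mathsf X^m$, and to $b$ on the mixed words is admissible in $\mathcal L$.*

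*(2) If $m=1$, then $\widehat A$ is admissible, for every $n$, in the model of all pairs of unimodal densities.*

*Proof* (1) Let $\delta$ have a risk that is nowhere larger. Its risk is zero when $F$ and $G$ are uniform on disjoint intervals. Taking intervals with rational endpoints, we find that $\delta$ agrees with the given estimator almost everywhere on the separated samples. Now take two normal distributions with $A=b$. Comparing the risks forces $\delta=b$ almost everywhere on the remaining samples.

(2) Let $\delta(x,\mathbf y)$ have a risk nowhere larger than that of $\widehat A$. Truncation does not increase the risk, so we may assume $0\le\delta\le1$. Almost every $x_0$ is a Lebesgue point of the map $x\mapsto\delta(x,\cdot)\in L^1([-M,M]^n)$ for all integers $M$. Fix such an $x_0$.

Let $G$ have the unimodal density equal to $(1-p)/\ell$ on $(x_0-\ell,x_0)$ and to $p/\ell$ on $[x_0,x_0+\ell)$. Let $F$ be uniform on $(x_0-\eta,x_0+\eta)$. As $\eta\to0$ we obtain

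$$E(\delta(x_0,\mathbf Y)-p)^2\le p(1-p)/n,\qquad 0\le p\le1 .$$

In this family the number of $Y_j>x_0$ is sufficient, and the binomial proportion is admissible. By strict convexity of the loss, $\delta(x_0,\cdot)$ equals this proportion almost everywhere on $(x_0-\ell,x_0+\ell)^n$. Since $\ell$ is arbitrary, $\delta=\widehat A$ almost everywhere. $\square$

**Corollary 1** *The Mann–Whitney estimator of the AUC is inadmissible in $\mathcal L$ if and only if $m+n\ge4$.*

*Proof* If $m+n\ge4$, then $mn\ge3$, and there are mixed words with $U=1$ and $U=2$. Theorem 1 applies. If $m+n\le3$, then $\widehat A$ is the estimator of Proposition 1(1) with $b=1/2$. $\square$

*Remark 1* Suppose that only $G$ has a log-concave density, while $F$ is continuous. The proof of Lemma 2 still applies to every edge with a letter $\mathsf Y$ on each side of the exchanged pair, because only $Y$-observations are then moved. These edges connect all words with given ranks of $\min Y_j$ and $\max Y_j$. Hence, in this larger model, an admissible rank estimator of a bounded parameter depends on these two ranks alone.

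*Remark 2* Other convex losses can be treated in the same way. Let $\ell(v)$ be the loss at $c+v\Delta$, $|v|\le1$. Assume that, uniformly over the model, $\ell$ is $\Lambda$-Lipschitz and $\ell(1)+\ell(-1)-2\ell(0)\ge2\gamma>0$. On $W_e$ the even part of $\ell$ contributes a gain of at least $\gamma(1-u)$. By Lemma 2 the odd part costs at most $4\varepsilon_e\Lambda E[1-u;W_e]$. It is therefore enough to take $\varepsilon_e<\min\{1/2,\gamma/(4\Lambda)\}$. This covers the losses $\int_0^1|\delta-ROC|^p\,dt$, $1<p<\infty$, for estimates with values in $[0,1]$.

## 3 Several groups and several markers

Let $Z_1,\dots,Z_N$, $N\ge3$, be independent vectors in $\mathbb R^d$, divided into groups. The members of each group have a common log-concave density. The *pattern* of the data is the collection of the $d$ orderings of the observations, one for each coordinate. A rank estimator is now any function of the pattern.

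Consider two patterns which differ by exchanging two consecutive observations $i$ and $j$ in a single coordinate $a$. We call them an *edge* if one of the following holds:

- $i$ and $j$ belong to the same group, and this group has at least three members;
- $i$ and $j$ belong to different groups, and in neither pattern are these two groups separated in coordinate $a$.

Label the edge $e=(w,w')$ so that $t=z_j^a-z_i^a$ is positive in $w$. Let $R_b$ be the range of the pooled data in coordinate $b$. Let $\omega$ be the minimum of $|z_u^b-z_v^b|/R_b$ over all coordinates $b$ and all pairs $u\neq v$, omitting the pair $\{i,j\}$ in coordinate $a$. Put

$$H_e=R_a\omega^2,\qquad \tau_e=\frac{t}{H_e},\qquad \varepsilon_e=\frac{\|\delta(w)-\delta(w')\|}{80(d+1)B},$$

and define $W_e$ and $\delta^*$ as in (2). On $W_e$ we have $|t|/R_a<\omega$, so these events are again disjoint.

**Theorem 2** *Let $\theta$ be a bounded parameter and let $\delta$ be a rank estimator. Then (4) holds for all log-concave group densities. If $\delta(w)\neq\delta(w')$ for some edge, then $R(\delta^*)<R(\delta)$ whenever the supports of all groups have a common interior point. In particular, $\delta$ is then inadmissible.*

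*Proof* We prove Lemma 2 for $0<\varepsilon<1/10$, with $10(d+1)\varepsilon$ in place of $4\varepsilon$. The calculation in the proof of Theorem 1 then applies without change.

By the definition of an edge, in coordinate $a$ there is a third observation which either belongs to the group of $j$ and lies above the pair, or belongs to the group of $i$ and lies below it. The two cases are symmetric, so consider the first. Call this observation $k$, and let $h$ be the density of its group. Write

$$z_j=M-\tfrac12rv,\qquad z_k=M+\tfrac12rv,\qquad r>0,\quad v^a=1 .$$

In these variables Lebesgue measure is $r^{d-1}\,dM\,dr\,dv$, where $dv$ refers to the other $d-1$ coordinates of $v$.

Fix $M$, $v$ and all other observations. Then $r=r(t)$ is affine in $t$ with slope $-2$. The values of $t$ for which all order relations other than that of the exchanged pair are preserved form an open interval $I$. By log-concavity, $q(t)=h(M-rv/2)\,h(M+rv/2)$ is nondecreasing on $I$.

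We have $r\ge\omega R_a\ge H_e$ and $r|v^b|\le R_b$. Hence $|v^b|\le R_b/(\omega R_a)$. As $t$ varies, the differences and the range in coordinate $b$ change at a rate of at most $2|v^b|$. Therefore, almost everywhere,

$$|\omega'|\le\frac4{\omega R_a},\qquad |H_e'|\le2\omega^2+2R_a\omega|\omega'|\le10 .$$

Since $H_e$ is locally Lipschitz on $I$, it is $10$-Lipschitz.

Next, $H_e$ tends to zero at a finite endpoint of $I$. This is clear if $r\to0$. Otherwise all the ranges $R_b\ge r|v^b|$ stay away from zero, while one of the differences defining $\omega$ tends to zero.

It remains to allow for the factor $r^{d-1}$. If $|t|<\varepsilon H_e$, then $|r(t)-r(0)|=2|t|\le2\varepsilon r(t)$, and so

$$\frac{r(0)}{1+2\varepsilon}\le r(t)\le\frac{r(0)}{1-2\varepsilon}.$$

Combining this with Lemma 1 and integrating over the fixed variables gives

$$P_+\ge\Big(\frac{1-10\varepsilon}{1+10\varepsilon}\Big)^{d+1}P_- .$$

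The definition of an edge also provides a third observation in the group of $j$ below the pair, or in the group of $i$ above it. This gives the same inequality with $P_+$ and $P_-$ exchanged. Thus

$$|P_+-P_-|\le\tanh\big((d+1)\operatorname{artanh}10\varepsilon\big)(P_++P_-)\le10(d+1)\varepsilon\,(P_++P_-).$$

Finally, $W_e$ is invariant under translation and dilation. When $\varepsilon_e>0$, it therefore has positive probability if the supports have a common interior point. $\square$

With a single group every exchange is an edge, and any two patterns are connected by edges. This yields the following result.

**Corollary 2** *For a sample of size $N\ge3$ from an unknown log-concave density on $\mathbb R^d$, every nonconstant rank estimator of a bounded parameter is inadmissible under quadratic loss.*

For $d\ge2$ this includes Kendall's tau, Spearman's rho and the empirical copula.

Theorem 2 also covers two standard extensions of ROC analysis when $m+n\ge4$. One is the difference of the Mann–Whitney statistics of two markers measured on the same patients (DeLong et al. 1988). The other is the empirical volume under the ROC surface for three groups, the first two of sizes $m$ and $n$. Both statistics change across an edge, so both are inadmissible under log-concavity.

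## 4 Estimation of the AUC

Estimator (2) changes at most one comparison, and does so rarely. For the AUC we can smooth many comparisons at once and assume less.

Following Dümbgen et al. (2017), call a distribution function $G$ with a density $g$ *bi-log-concave* if both $G$ and $1-G$ are log-concave. This class contains all distributions with log-concave densities, and also some multimodal ones. On the interval $\{0<G<1\}$ the function $g/G$ is nonincreasing and $g/(1-G)$ is nondecreasing. It follows that $g$ is positive and continuous there. In this section $G$ is bi-log-concave and $F$ is an arbitrary continuous distribution function.

Let $n\ge3$, and set

$$K=\lfloor n/3\rfloor,\qquad \varepsilon=\frac1{8(3m+n)+1}.$$

For a triple of $Y$-observations with ordered values $a<y<b$, define

$$\chi(x;a,y,b)=\operatorname{sgn}(y-x)\,\mathbf 1\{|y-x|<\varepsilon\min(x-a,\,b-x)\}.$$

We regard $\chi$ as a symmetric function of the triple. Our estimator is

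$$\widetilde A=\widehat A-\frac{K}{2mn}\binom n3^{-1}\sum_{i=1}^m\ \sum_{j<k<l}\chi(X_i;Y_j,Y_k,Y_l). \tag{5}$$

It can be described as follows. Split the $Y$-sample into $K$ triples, leaving over at most two observations. Count as ties the near ties between an $X$ and the median of a triple. Then average over all splittings. In particular, $0\le\widetilde A\le1$.

Put $S_x(r)=G(x-r)(1-G(x+r))$ and

$$p(x)=6\int_0^\infty\big(g(x+t)+g(x-t)\big)S_x(t/\varepsilon)\,dt,$$

$$\beta(x)=6\int_0^\infty\big|g(x+t)-g(x-t)\big|\,S_x(t/\varepsilon)\,dt .$$

An ordered triple has the density $6g(a)g(y)g(b)$. Hence $p(x)$ is the probability that $\chi(x;Y_1,Y_2,Y_3)\ne0$. Moreover, for every function $\psi(a,b)$ of the two outer observations,

$$|E[\chi(x;Y_1,Y_2,Y_3)\,\psi]|\le\beta(x)\sup|\psi|. \tag{6}$$

**Lemma 3** *For every $x$ we have $\beta(x)\le\dfrac{\varepsilon}{1-\varepsilon}\,p(x)$.*

*Proof* Convolution with a normal density preserves log-concavity of $G$ and of $1-G$ (Prékopa 1973). Also, $p(x)$ and $\beta(x)$ are continuous in $g$ with respect to the $L^1$ norm. We may therefore assume that $g$ is smooth and positive, and that $g$ and $g'$ are bounded.

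Write $S=S_x$, $\varphi(t)=g(x+t)+g(x-t)$ and

$$\lambda(r)=-\frac{S'(r)}{S(r)}=\frac{g(x-r)}{G(x-r)}+\frac{g(x+r)}{1-G(x+r)}.$$

Bi-log-concavity gives $-g/(1-G)\le g'/g\le g/G$. By the monotonicity of $g/G$ and $g/(1-G)$, it follows that $|g'/g|\le\lambda(r)$ on $[x-r,x+r]$.

We use the elementary inequality $|u-v|\le\frac12(u+v)|\log(u/v)|$. For $t=\varepsilon r$ we then have

$$|g(x+t)-g(x-t)|\le t\lambda(r)\varphi(t),\qquad \varphi'(t)\le\lambda(r)\varphi(t).$$

Put

$$I_0=\int_0^\infty\varphi(\varepsilon r)S(r)\,dr,\qquad I_1=\int_0^\infty\varphi(\varepsilon r)\,r\lambda(r)S(r)\,dr .$$

Both integrals are finite, since $S$ decays at least exponentially. We have $p(x)=6\varepsilon I_0$ and $\beta(x)\le6\varepsilon^2I_1$. Integration by parts yields

$$I_1=\int_0^\infty\big(\varphi(\varepsilon r)+\varepsilon r\varphi'(\varepsilon r)\big)S(r)\,dr\le I_0+\varepsilon I_1 .$$

Thus $I_1\le I_0/(1-\varepsilon)$, as required. $\square$

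**Theorem 3** *Let $m\ge1$ and $n\ge3$. Let $F$ be continuous and $G$ bi-log-concave, and put $\bar p=\int p\,dF$. Then*

$$E(\widehat A-A)^2-E(\widetilde A-A)^2\ \ge\ \frac{K\bar p}{9mn^2}. \tag{7}$$

*If $P(0<G(X)<1)>0$, the right side is positive. In that case, for fixed $F$, $G$ and any sequence $m=m(n)$,*

$$\liminf_{n\to\infty}\ mn(3m+n)\Big\{E(\widehat A-A)^2-E(\widetilde A-A)^2\Big\}\ \ge\ \frac1{18}\int g(x)\int_0^\infty S_x(r)\,dr\,dF(x)>0 .$$

*Proof* For $s=1,\dots,K$ let $C_s=\sum_i\chi(X_i;Y_{3s-2},Y_{3s-1},Y_{3s})$, and put

$$A^\circ=\widehat A-\frac1{2mn}\sum_{s=1}^KC_s .$$

Estimator (5) is the average of $A^\circ$ over all permutations of the $Y$-sample. By Jensen's inequality it suffices to prove (7) for $A^\circ$. With $D=U-mnA$,

$$(mn)^2\big\{E(\widehat A-A)^2-E(A^\circ-A)^2\big\}=K\,E(DC_1)-\frac K4EC_1^2-\frac{K(K-1)}4E(C_1C_2), \tag{8}$$

where the last term is absent if $K=1$.

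Let $a<y<b$ be the ordered first triple, and put $\chi_i=\chi(X_i;a,y,b)$. Let $\nu_i$ be the number of $X$-observations strictly between $X_i$ and $y$. If $\chi_i\ne0$, then

$$\#\{l:X_l<y\}=\#\{l:X_l<X_i\}+\tfrac12+\chi_i\big(\nu_i+\tfrac12\big).$$

Let $D_i$ be obtained from $D$ by replacing $\#\{l:X_l<y\}$ by $\#\{l:X_l<X_i\}+\frac12$. Then

$$E(DC_1)=E\sum_i|\chi_i|\big(\nu_i+\tfrac12\big)+m\,E(\chi_1D_1). \tag{9}$$

Let $r_+$ and $r_-$ be the numbers of indices with $\chi_i=1$ and $\chi_i=-1$. Within each of these two sets the $\nu_i$ are distinct nonnegative integers. Since $C_1=r_+-r_-$, we get

$$\sum_i|\chi_i|\big(\nu_i+\tfrac12\big)-\frac{C_1^2}4\ \ge\ \frac{r_+^2+r_-^2}2-\frac{r_+^2+r_-^2}4\ \ge\ \frac{r_++r_-}4. \tag{10}$$

The expectation of the last expression is $m\bar p/4$.

The conditional expectation of $D_1$, given $X_1,a,y,b$, equals

$$\begin{aligned}
&\mathbf 1\{X_1<a\}+\mathbf 1\{X_1<b\}+\tfrac12-3A\\
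&\quad+(m-1)\big(F(a)+F(b)+F(X_1)-3A\big)+(n-3)\big(1-G(X_1)-A\big).
\end{aligned}$$

It does not depend on $y$, and its absolute value is at most $3m+n$. Put

$$\varepsilon'=\frac{\varepsilon}{1-\varepsilon}=\frac1{8(3m+n)}.$$

By (6) and Lemma 3,

$$|E(\chi_1D_1)|\le(3m+n)\,\varepsilon'\bar p=\bar p/8. \tag{11}$$

Given the $X$-sample, $C_1$ and $C_2$ are independent, and their common mean has absolute value at most $\sum_i\beta(X_i)$. As $p\le1$, we obtain

$$E(C_1C_2)\le m^2\int\beta^2\,dF\le m^2\varepsilon'^2\bar p. \tag{12}$$

By (9)–(12), the right side of (8) is at least

$$Km\bar p\,\Big(\frac14-\frac18-\frac{Km\varepsilon'^2}4\Big).$$

Since $K\le n/3$ and $(3m+n)^2\ge12mn$, we have $Km\varepsilon'^2/4\le1/9216$. The bracket therefore exceeds $1/9$, which proves (7).

If $0<G(x)<1$, then $p(x)>0$. Substituting $t=\varepsilon r$ in the definition of $p$ and applying Fatou's lemma gives

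$$\liminf_{n\to\infty}\frac{\bar p}{\varepsilon}\ge12\int g(x)\int_0^\infty S_x(r)\,dr\,dF(x).$$

The last assertion follows, because $K/n\to1/3$ and $(3m+n)\varepsilon\to1/8$. $\square$

## 5 Concluding remarks

When both populations have log-concave densities, the distances between observations can be used to improve any rank estimator of a bounded parameter that distinguishes two non-separated samples. The improvement holds under quadratic loss for the actual sample sizes, and it does not require estimating the densities. It applies to the normal and logistic populations simulated by Jokiel-Rokita and Pulit (2013). Theorem 1 thus supports their decision to use spacings, although the dominating estimator differs from theirs.

The guaranteed gains are small. For comparable sample sizes, Theorem 3 gives a reduction of order $N^{-3}$ in an MSE of order $N^{-1}$. This is far less than the reductions reported in those simulations for particular populations. We have not optimized the constants, and we do not claim that (2) or (5) is itself admissible. The results also require continuous scores and a known scale on which the shape assumption holds.

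Two questions remain open. The first is how much can be gained over the Mann–Whitney statistic by an estimator which dominates it throughout $\mathcal L$. The second is whether this statistic is admissible for unimodal densities when both samples are large. Proposition 1 answers the second question only when one sample consists of a single observation.
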